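# A factorial sample size threshold for causal inference with binary confounders missing not at random and Gaussian linear outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang and Ding identified the average causal effect with confounders missing not at random, assuming outcome-independent missingness, positivity and completeness. We determine how much data this identification needs in a basic model. There are $p$ binary confounders, uniformly distributed among the complete cases. The outcomes follow Gaussian linear models whose slopes are drawn from a normal distribution and are not perfectly correlated between treatment groups. Suppose that the confounders go missing together, with a fixed probability. As $p\to\infty$, the effect can be estimated consistently, uniformly over missingness mechanisms, if and only if $n\ge\{(2^p)!\}^{1-o(1)}$. This is so even when the distribution of the complete cases is known. For arbitrary missingness patterns in the same model, we find the limiting minimax risk to first order in the strength of the nonignorability, and give an estimator that attains it. In an explicit identified example with four confounders, $10^{13}$ observations do not reveal the sign of the effect.

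*Keywords*: Completeness; Curse of dimensionality; Minimax lower bound; Orthogonal polynomial; Outcome-independent missingness

## 1 Introduction

Causal effects are generally not identifiable when the chance of recording a confounder depends on its value. Yang, Wang and Ding (2019), extending Ding and Geng (2014), showed that they become identifiable if the missingness is independent of the outcome given the treatment and confounders, and if positivity and completeness conditions hold. The outcome then acts as a shadow variable (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2018), so that a single scalar recovers the joint distribution of all the missing confounders. Yang et al. proved that a nonparametric estimator is consistent. They observed that it faces a curse of dimensionality, and proposed parametric methods for that reason. We ask how severe this curse is, and whether another estimator can avoid it.

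Subsequent work does not answer these questions. Sun and Liu (2021) developed semiparametric estimators based on a model for the missingness odds ratio. Li, Miao and Tchetgen Tchetgen (2023) and Shan, Li and Ai (2024) obtained root-$n$ inference with shadow variables in a fixed dimension, under representer conditions of the kind studied by Severini and Tripathi (2012). On the negative side, Smucler, Robins and Rotnitzky (2025) ruled out uniformly consistent estimation over models whose integral equation can be arbitrarily ill-posed, and Bücker (2026) studied shadow variables whose relevance vanishes. In our main model the integral operator is known, a representer exists, and the confounders explain a fixed share of the outcome variance. To our knowledge, the dependence of the required sample size on the number of missing confounders has not been determined before.

We consider $p$ binary confounders that are uniform among the complete cases, and Gaussian linear outcomes with normally distributed slopes. Theorem 1 gives the limiting minimax risk, to first order in the strength of the nonignorability. A pattern with $d$ missing confounders contributes to it in proportion to
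$$
\left(\frac dp\right)^{1/2}\left[1-\frac{\log n}{\log\{(2^d)!\}}\right]_+^{1/2}.
$$
For every fixed strength of nonignorability, this yields a necessary and sufficient condition for uniform consistency. Two further lower bounds concern confounders that go missing together. Under random linear effect modification, doubly exponential samples remain necessary for analytic single-index outcome models and any confounder distribution with exponentially small atoms. In the Gaussian linear model, no polynomial sample size suffices even if the missingness is known to be logistic.

The closest technical precedents concern Gaussian mixtures. Moitra and Valiant (2010) showed that learning a mixture can need exponentially many observations in the number of components. Wu and Yang (2020) obtained optimal rates, which reflect that $n$ observations determine about $\log n/\log\log n$ moments of the mixing distribution. We use the same moment matching and Hermite polynomial techniques, which also appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Those mixture lower bounds choose the component means adversarially. Here the means are known, the weights are constrained, and the target is one linear function of the confounders. The main new step, Theorem 2, finds how much any given number of moments reveals about that target.

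## 2 Setup and assumptions

### 2.1 Potential outcomes and outcome-independent missingness

Let $A\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, $Y=Y(A)$ the outcome, and $X$ a vector of $p$ confounders. Write $\tau(x)=E\{Y(1)-Y(0)\mid X=x\}$. The target is $\tau=E\{\tau(X)\}$. The vector $R\in\{0,1\}^p$ indicates which confounders are recorded, with $1_p$ meaning all and $0_p$ none. A pattern $r$ splits any $p$-vector $x$ into an observed part $x_r$ and a missing part $x_{\bar r}$. The data are $n$ independent copies of $(A,R,X_R,Y)$.

Yang et al. (2019) identify $\tau$ under four conditions:

1. $\{Y(0),Y(1)\}\perp A\mid X$, and $\mathrm{pr}(A=1\mid X)$ is bounded away from $0$ and $1$.
2. $R\perp Y\mid(A,X)$.
3. $\mathrm{pr}(R=1_p\mid A,X)$ is bounded away from $0$.
4. For each $a$, a bounded function $g$ with $E\{g(X)\mid Y,A=a,R=1_p\}=0$ must vanish almost surely.

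The last is bounded completeness. It ensures that an integral equation determines the odds $\xi_{ra}(x)=\mathrm{pr}(R=r\mid A=a,X=x)/\mathrm{pr}(R=1_p\mid A=a,X=x)$.

### 2.2 Binary confounders and Gaussian linear outcomes

Let $X\in\{-1,1\}^p$. For functions on a cube, $\langle g,h\rangle$, $\|g\|_1$, $\|g\|_2$ and $\|g\|_\infty$ refer to the uniform probability measure. For vectors, $|v|$ is the Euclidean norm and $|v|_1$ the sum of absolute values. The standard normal density is $\varphi$.

**Assumption 1** (Outcomes). For $a=0,1$, $Y(a)=\alpha_a+\beta_a^\top X+\sigma_a\epsilon_a$, where $\sigma_a>0$, each $\epsilon_a$ is standard normal, and $(\epsilon_0,\epsilon_1)$ is independent of $(A,X,R)$.

**Assumption 2** (Missingness). For probabilities $\pi_{ar}$ that sum to one and satisfy $\pi_{a1_p}\ge c>0$,
$$
\mathrm{pr}(A=a,R=r,X=x)=\pi_{ar}2^{-p}\{1+h_{ar}(x)\}.
$$
Here $h_{a1_p}=0$, and for a given $\delta\in(0,1]$ every other $h_{ar}$ belongs to
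$$
\mathcal H_\delta=\{h:\langle h,1\rangle=0,\ \|h\|_\infty\le1,\ \|h\|_2\le\delta\}.
$$

Thus $\xi_{ra}$ is proportional to $1+h_{ar}$, and $\delta$ bounds its coefficient of variation among the complete cases. We call $\delta$ the strength of the nonignorability.

**Proposition 1.** Under Assumptions 1 and 2, the four conditions in §2.1 hold if $x\mapsto\beta_a^\top x$ is one-to-one on $\{-1,1\}^p$ for $a=0,1$.

*Proof.* Assumption 1 gives both conditional independences. Since $0\le1+h_{ar}\le2$, both $\mathrm{pr}(A=a\mid X)$ and $\mathrm{pr}(R=1_p\mid A,X)$ are at least $c/2$. Completeness holds because distinct translates of $\varphi$ are linearly independent. ∎

The Gaussian linear model is the worked example of completeness in Proposition S2 of Yang et al. That example needs the one-to-one condition, which holds for almost all slopes when the confounders are binary. We study typical slopes in the following sense.

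**Assumption 3** (Slopes). The pairs $(\beta_{0j},\beta_{1j})$, $j=1,\ldots,p$, are independent centred bivariate normal vectors with variances $v_0^2/p$ and $v_1^2/p$ and correlation $\rho$, where $v_0,v_1>0$ and $|\rho|<1$.

The slopes are drawn once and then held fixed. As $p\to\infty$, the constants $\alpha_a,\sigma_a,v_a,\rho$ and $c$ do not change, while $n$ and the $\pi_{ar}$ may. We use $C$ for constants that depend only on these fixed quantities.

### 2.3 The minimax risk

Let $h=(h_{ar})$. Write $Q_h$ for the distribution of one observation and $\tau_h$ for the average causal effect. Define
$$
M_n(\delta)=\inf_{\hat\tau}\sup_h E_h|\hat\tau-\tau_h|,
$$
with the supremum over all $h$ allowed by Assumption 2. The estimator may use the $\pi_{ar}$ and $\vartheta=(\alpha_a,\beta_a,\sigma_a)_{a=0,1}$. It therefore knows the whole distribution of the complete cases, including $\tau(x)$. A lower bound on $M_n(\delta)$ applies to every larger model. Under Assumption 3, $M_n(\delta)$ is a function of the slopes, and $o_P(1)$ refers to their distribution.

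## 3 The sample size needed for estimation

### 3.1 Strategy and an example

Put $\Delta=\beta_1-\beta_0$. For $r\ne1_p$, let
$$
\theta_{ar}(x)=\beta_{a,\bar r}^\top x_{\bar r}/\sigma_a,\qquad g_r(x)=\Delta_{\bar r}^\top x_{\bar r},\qquad W=(Y-\alpha_A-\beta_{A,R}^\top X_R)/\sigma_A .
$$
Given $(A,R,X)=(a,r,x)$, the observed variable $W$ is $N\{\theta_{ar}(x),1\}$. An incomplete case thus gives a noisy measurement of one linear function of its missing confounders, $\theta_{ar}$, whereas $\tau$ requires the mean of another, $g_r$.

Our lower bounds use Le Cam's inequality (Tsybakov, 2009, Ch. 2). If two distributions $Q_+$ and $Q_-$ have effects $\tau_+$ and $\tau_-$, then every estimator satisfies
$$
\max_\pm E_\pm|\hat\tau-\tau_\pm|\ge\tfrac12|\tau_+-\tau_-|\{1-\mathrm{TV}(Q_+^n,Q_-^n)\},\tag{1}
$$
where TV is the total variation distance.

**Lemma 1.** Under Assumptions 1 and 2, suppose that each $h_{ar}$ depends only on $x_{\bar r}$. Then, with sums over $a$ and $r\neq 1_p$,
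$$
\tau_h-\tau_{-h}=2\sum\pi_{ar}\langle h_{ar},g_r\rangle,\qquad
\mathrm{TV}(Q_h^n,Q_{-h}^n)\le\Big\{\exp\Big(n\sum\pi_{ar}\chi_{ar}\Big)-1\Big\}^{1/2},
$$
where $\chi_{ar}=\exp(\|\theta_{ar}\|_2^2/2)\sum_{j\ge0}\langle h_{ar},\theta_{ar}^j\rangle^2/j!$.

*Proof.* The identity holds because $h_{ar}$ is orthogonal to every function of $x_r$.

Given $(A,R)=(a,r)$, the vector $X_r$ is uniform and independent of $W$. Dropping subscripts, $W$ has density $f_h(w)=\langle1+h,\varphi(w-\theta)\rangle$. Since $\langle\theta,1\rangle=0$, Jensen's inequality gives $f_0\ge\varphi\exp(-\|\theta\|_2^2/2)$. The formula $\int\varphi(w-s)\varphi(w-t)/\varphi(w)\,dw=e^{st}$ gives
$$
\int(f_h-f_0)^2/\varphi=\sum_{j\ge0}\langle h,\theta^j\rangle^2/j! .
$$
Hence $\chi^2(Q_{\pm h},Q_0)\le\sum\pi_{ar}\chi_{ar}$. Now use $2\,\mathrm{TV}(Q^n,Q_0^n)\le[\exp\{n\chi^2(Q,Q_0)\}-1]^{1/2}$ and the triangle inequality. ∎

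The difficulty is already visible in a small problem.

**Example 1.** Let $p=4$, $\alpha_a=0$, $\sigma_a=1$, and $\pi_{ar}=1/4$ for $r\in\{0_4,1_4\}$. Take
$$
\beta_0=(1,\tfrac12,\tfrac14,\tfrac18)^\top,\qquad\beta_1=(1,\tfrac12,\tfrac14,\tfrac{17}8)^\top .
$$
Proposition 1 applies. Among the complete controls, the confounders explain 57% of the outcome variance. Define $i(x)\in\{0,\ldots,15\}$ by $\beta_0^\top x=\{2i(x)-15\}/8$, and consider the two mechanisms
$$
h_{0,0_4}(x)=\pm\,x_4\binom{15}{i(x)}\Big/6435,\qquad h_{1,0_4}=0 .
$$
Every unit is a complete case with probability at least $1/3$, and the two effects are $\pm1024/6435\approx\pm0.16$. Nevertheless, for $n\le10^{13}$, any rule for deciding the sign of $\tau$ errs with probability above $0.47$ under one of the two mechanisms. The calculation is in §S1.

### 3.2 The limiting risk and the threshold

Let $d_r$ be the number of confounders missing in pattern $r$. Define
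$$
\lambda_r=\frac{\log n}{\log\{(2^{d_r})!\}},\qquad s_a=v_{1-a}(1-\rho^2)^{1/2},\qquad\bar s=\max(s_0,s_1),
$$
$$
\Psi_n=\sum_{a=0}^1\sum_{r\ne1_p}\pi_{ar}\,s_a\,(d_r/p)^{1/2}\,(1-\lambda_r)_+^{1/2}.
$$

**Theorem 1.** Suppose that Assumptions 1–3 hold. Fix $\delta\in(0,1]$, and let $p\to\infty$ with $n\ge p^9$. Then
$$
\Psi_n-3\bar s\,\delta^{1/4}-o_P(1)\le M_n(\delta)/\delta\le\Psi_n+o_P(1).
$$
The lower bound does not require $n\ge p^9$.

The two bounds meet as $\delta\to0$. For any fixed $\delta$, they locate the threshold for consistency.

**Corollary 1.** Suppose that Assumptions 1–3 hold, fix $\delta\in(0,1]$, and let $p\to\infty$.

(i) If $n\ge p^9$, then $M_n(\delta)\to0$ in probability if and only if $\Psi_n\to0$.

(ii) Suppose that $R\in\{0_p,1_p\}$ and that $\mathrm{pr}(R=0_p)$ is bounded away from zero. Then $M_n(\delta)\to0$ in probability if and only if
$$
\liminf_{p\to\infty}\frac{\log n}{\log\{(2^p)!\}}\ge1 .
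$$

(iii) Suppose that $\mathrm{pr}(d_R\ge\kappa p)$ is bounded away from zero for some $\kappa>0$. If $M_n(\delta)\to0$ in probability, then $n\ge\exp(2^{\kappa p})$ for all large $p$.

*Proof.* If $\Psi_n\ge\varepsilon>0$ along a subsequence, choose $\delta'\in(0,\delta]$ with $3\bar s\,\delta'^{1/4}\le\varepsilon/2$. Along that subsequence, $M_n(\delta)\ge M_n(\delta')\ge\delta'\varepsilon/2-o_P(1)$. Thus $\Psi_n\to0$ is always necessary, and the upper bound completes (i) and (ii). In (iii), $\Psi_n\to0$ eventually forces $\lambda_r\ge1/2$ for some $r$ with $d_r\ge\kappa p$. Finally, $\log\{(2^d)!\}\ge2^{d+1}$ for large $d$. ∎

In case (ii) with small $\delta$, the squared risk decreases linearly in $\log n$. Enlarging the sample from $p^9$ to $\exp(2^p)$ gives no first-order improvement, and halving the risk takes about $\{(2^p)!\}^{3/4}$ observations. In contrast, least squares on the complete cases estimates the function $\tau(x)$ consistently in $\|\cdot\|_2$ once $n/p\to\infty$. The cost lies in averaging it over the incomplete cases. Effect modification is essential, since there is nothing to average if $\beta_0=\beta_1$.

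### 3.3 Approximating one linear function by polynomials in another

In this subsection we work on $\{-1,1\}^d$ and write $q=2^d$. Let $b$ and $\gamma$ be independent $N(0,I_d/d)$ vectors, and put $t(x)=b^\top x$ and $g(x)=\gamma^\top x$. Almost surely $t$ is one-to-one. Let $\mathcal P_k$ be the space of polynomials in $t$ of degree less than $k$, and define
$$
e_k=\min_{P\in\mathcal P_k}\|g-P\|_2,\qquad
\omega_k=\max\{\langle h,g\rangle:h\in\mathcal H_\delta,\ h\perp\mathcal P_k\}.
$$
The first quantity controls the bias of an estimator that uses $k$ moments. The second is the largest change in the target that leaves those moments unchanged.

**Theorem 2.** Fix $\delta\in(0,1]$. As $d\to\infty$, uniformly over $1\le k\le q$,
$$
E\big|e_k-(1-k/q)^{1/2}\big|\to0,\tag{2}
$$
$$
E\big\{\delta(1-k/q-6\delta^{1/2})_+^{1/2}-\omega_k\big\}_+\to0.\tag{3}
$$

Although $g$ has only $d$ coefficients, polynomials in $t$ fit it as they would fit $2^d$ independent noise variables. The reason is that points with nearly equal values of $t$ are nearly orthogonal. The following deterministic lemma turns this into a statement about polynomial regression. Its proof uses the three-term recurrence to bound a commutator, a device familiar from the study of Christoffel–Darboux kernels (Simon, 2009; Breuer and Duits, 2014).

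**Lemma 2.** Let $t$ be any one-to-one real function on the cube, let $z$ be an $\mathbb R^m$-valued function, and let $u>0$. Put
$$
D=\frac1q\sum_{x,y}\frac{\{z(x)^\top z(y)-1(x=y)\}^2}{1+u^2q^2\{t(x)-t(y)\}^2}.
$$
For every subset $G$ of the cube and every $k\ge1$,
$$
\left|\min_{P\in\mathcal P_k^m}\frac1q\sum_{x\in G}|z(x)-P(x)|^2-\frac{(|G|-k)_+}q\right|\le\frac u2+\{(1+\|t\|_2^2)D\}^{1/2}.
$$

*Proof.* Apply the Gram–Schmidt procedure to $1,t,t^2,\ldots$ in Euclidean $\mathbb R^G$, obtaining an orthonormal basis $\phi_0,\ldots,\phi_{|G|-1}$. Let $T$ be the diagonal matrix with entries $t(x)$, and let $K$ be the positive semidefinite matrix with entries $z(x)^\top z(y)$, both indexed by $G$. The minimum in the lemma equals $q^{-1}\sum_{j\ge k}\phi_j^\top K\phi_j$. Because $T$ is symmetric and raises degrees by one, $\phi_i^\top T\phi_j=0$ when $|i-j|>1$.

Take weights $w_j\in[0,1]$ with $|w_{j+1}-w_j|\le1/(uq)$, and let $F=\sum_jw_j\phi_j\phi_j^\top$. The matrix $TF-FT$ has entries $\{t(x)-t(y)\}F_{xy}$ in the standard basis, and entries $(w_j-w_i)\phi_i^\top T\phi_j$ in the basis $(\phi_j)$. Computing its Frobenius norm in both bases gives
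$$
\sum_{x,y\in G}\{t(x)-t(y)\}^2F_{xy}^2\le(uq)^{-2}\sum_{x\in G}t(x)^2\le(uq)^{-2}q\|t\|_2^2 .
$$
Also $\sum F_{xy}^2=\sum w_j^2\le q$. Therefore
$$
\sum_{x,y\in G}F_{xy}^2\,[1+u^2q^2\{t(x)-t(y)\}^2]\le q(1+\|t\|_2^2),
$$
and the Cauchy–Schwarz inequality yields
$$
\Big|\sum_jw_j(\phi_j^\top K\phi_j-1)\Big|=|\mathrm{tr}\{F(K-I)\}|\le q\{(1+\|t\|_2^2)D\}^{1/2}.
$$

Apply this with
$$
w_j^-=\min\{1,(j-k+1)_+/(uq)\},\qquad w_j^+=\{1-(k-j)_+/(uq)\}_+ .
$$
These satisfy $w_j^-\le1(j\ge k)\le w_j^+$. Each differs from the indicator by at most $\sum_{i\ge1}\{1-i/(uq)\}_+\le uq/2$ in total. Since $\phi_j^\top K\phi_j\ge0$, the result follows. ∎

To control $D$ we need two statistics of pairs of points. For $t(x)=b^\top x$ and $l=0,2$, let
$$
B_l=\frac1q\sum_{x\ne y}\frac{(x^\top y/d)^l}{1+u^2q^2\{t(x)-t(y)\}^2}.
$$

**Lemma 3.** For fixed $u>0$, $B_0\to\pi^{1/2}/(2u)$ and $B_2\to0$ in probability as $d\to\infty$.

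This is an averaged form of a property of random number partitioning. Borgs, Chayes, Mertens and Nair (2009) proved that near a fixed level the signed sums are asymptotically Poisson, with nearly orthogonal sign vectors. We prove the form needed here in §S2.

*Proof of Theorem 2.* Given $b$, both $e_k$ and $\omega_k/\delta$ are seminorms in $\gamma$ bounded by $|\gamma|$, and so are 1-Lipschitz. By the Gaussian Poincaré inequality, a 1-Lipschitz function of a $N(0,I_d/d)$ vector has variance at most $1/d$. Hence, for $V=e_k$ or $V=\omega_k/\delta$,
$$
E(V^2\mid b)\le1,\qquad E\big|V-\{E(V^2\mid b)\}^{1/2}\big|\le2d^{-1/2}.\tag{4}
$$
It remains to study the conditional second moments. We use that $\|t\|_2^2=|b|^2\to1$ in probability.

First apply Lemma 2 with $z(x)=d^{-1/2}x$ and $G$ the whole cube. The minimum is then $E(e_k^2\mid b)$, and $D=B_2$. By Lemma 3,
$$
\max_k|E(e_k^2\mid b)-(1-k/q)|\le u/2+o_P(1)
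$$
for every $u>0$. Together with (4) and bounded convergence, this proves (2).

For (3) we must respect the constraint $\|h\|_\infty\le1$, which keeps the probabilities in Assumption 2 nonnegative. Duality for the norm $\max(\|h\|_2/\delta,\|h\|_\infty)$ gives
$$
\omega_k=\min\{\delta\|g'\|_2+\|g''\|_1:g=P+g'+g'',\ P\in\mathcal P_k\}.
$$
Take an optimal $h$ and an optimal decomposition. Then $\omega_k=\langle h,g'\rangle+\langle h,g''\rangle$, which forces $\langle h,g''\rangle=\|g''\|_1$. Thus $|h|=1$ wherever $g''\ne0$. As $\|h\|_2\le\delta$, there are at most $\delta^2q$ such points. At all other points $g-P=g'$, and $\|g'\|_2\le\omega_k/\delta$.

Now take $m$ independent copies of $\gamma$, with corresponding functions $g^{(i)}$ and values $\omega_k^{(i)}$. Remove all $m$ exceptional sets, leaving a set $G$ with $|G|\ge(1-m\delta^2)q$. This set depends on the copies, but Lemma 2 holds for all $G$ simultaneously. With $z=m^{-1/2}(g^{(1)},\ldots,g^{(m)})^\top$, it gives
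$$
\frac1m\sum_{i=1}^m(\omega_k^{(i)}/\delta)^2\ge1-\frac kq-m\delta^2-\frac u2-\{(1+|b|^2)D\}^{1/2}.\tag{5}
$$
The variable $z(x)^\top z(y)$ has mean $x^\top y/d$ and variance at most $2/m$. Hence $E(D\mid b)\le B_2+2(1+B_0)/m$.

Choose $u=\delta^{1/2}$ and $m=\lceil u^{-3}\rceil$. Then $m\delta^2\le2u$, and Lemma 3 gives $(1+|b|^2)E(D\mid b)\le8u^2$ with probability tending to one. Take conditional expectations in (5) and use Jensen's inequality. Since $2+1/2+8^{1/2}<6$, with probability tending to one,
$$
E\{(\omega_k/\delta)^2\mid b\}\ge1-k/q-6\delta^{1/2}\qquad(1\le k\le q).
$$
Together with (4), this proves (3). ∎

### 3.4 Proof of the lower bound

For a given $(a,r)$, write $d=d_r$ and $q=2^d$. Regressing $\Delta$ on $\beta_a$ under Assumption 3 gives
$$
\beta_{a,\bar r}=v_a(d/p)^{1/2}b,\qquad\Delta_{\bar r}=\zeta_a\beta_{a,\bar r}+s_a(d/p)^{1/2}\gamma,\tag{6}
$$
where $\zeta_a$ is a constant and $b,\gamma$ are distributed as in §3.3. The event $\mathcal E=\{|\beta_0|\le2v_0,\ |\beta_1|\le2v_1\}$ has probability tending to one. The bounds $(k/e)^k\le k!\le k^k$ give
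$$
|\log k!-(k/q)\log q!|\le2q\quad(1\le k\le q),\qquad\frac{d^{-1/2}\log q!}{q\log d}\to\infty\quad(d\to\infty).\tag{7}
$$

Set $h_{ar}=0$ if $d<p^{1/2}$. These patterns contribute at most $\bar s\,p^{-1/4}$ to $\Psi_n$. For every other pattern, let
$$
k=\min\{q,\lceil(\lambda_r+d^{-1/2})q\rceil\},
$$
and let $h_{ar}$ be a function of $x_{\bar r}$ that attains $\omega_k$.

If $k=q$, then $h_{ar}=0$. Otherwise $k/q\ge\lambda_r+d^{-1/2}$. On $\mathcal E$ we have $\|\theta_{ar}\|_\infty^2\le Cd$, so
$$
\chi_{ar}\le e^{Cd}\sum_{j\ge k}(Cd)^j/j!\le\exp(Cq\log d)/k! .
$$
By (7),
$$
\log(n\chi_{ar})\le-d^{-1/2}\log q!+Cq\log d\to-\infty
$$
uniformly over $d\ge p^{1/2}$. Lemma 1 now shows that $\mathrm{TV}(Q_h^n,Q_{-h}^n)\to0$ on $\mathcal E$.

For large $p$ we have $k\ge2$, so $h_{ar}\perp\theta_{ar}$. By (6), $\langle h_{ar},g_r\rangle=s_a(d/p)^{1/2}\omega_k$. Also $k/q\le\lambda_r+d^{-1/2}+1/q$, so for large $p$,
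$$
(1-k/q-6\delta^{1/2})_+^{1/2}\ge(1-\lambda_r)_+^{1/2}-3\delta^{1/4}.
$$
The convergence in (3) is in mean and uniform over these patterns, so we may average it with the weights $\pi_{ar}$. This gives
$$
\tfrac12(\tau_h-\tau_{-h})\ge\delta(\Psi_n-3\bar s\,\delta^{1/4})-o_P(1).
$$
Inequality (1) completes the proof. ∎

## 4 Estimation of the average causal effect

Let $H_j$ be the Hermite polynomial with $E\{H_j(t+Z)\}=t^j$ for standard normal $Z$. For a polynomial $P(t)=\sum_jc_jt^j$, define
$$
P^*(w)=\sum_jc_jH_j(w),\qquad\mathcal N(P)=\sum_j|c_j|(j!)^{1/2}p^{2j}.
$$
Then $P^*(W)$ has conditional mean $P\{\theta_{ar}(x)\}$, and $\mathcal N(P)$ will bound its standard deviation.

For $r\ne1_p$, let $P_{ar}$ minimize
$$
\|g_r-P(\theta_{ar})\|_2\quad\text{over odd polynomials with }\deg P<2^{d_r}\text{ and }\mathcal N(P)\le n^{1/2}p^{-2}.\tag{8}
$$
Set $P_{a1_p}=0$. With $n'=\lceil n/2\rceil$, the estimator is
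$$
\hat\tau(\vartheta)=\frac1{n'}\sum_{i=1}^{n'}\big\{\alpha_1-\alpha_0+\Delta_{R_i}^\top X_{R_i,i}+P_{A_iR_i}^*(W_i)\big\}.\tag{9}
$$
It does not estimate the odds $\xi_{ra}$, and it uses neither $\delta$ nor the $\pi_{ar}$. Write $\hat\tau(\tilde\vartheta)$ when a value $\tilde\vartheta$ replaces $\vartheta$ throughout (8) and (9).

**Theorem 3.** Suppose that Assumptions 1–3 hold, and let $p\to\infty$ with $n\ge p^9$. Then
$$
\sup_{\tilde\vartheta}\sup_hE_h|\hat\tau(\tilde\vartheta)-\tau_h|\le\delta\Psi_n+o_P(1),
$$
where the first supremum is over all fixed $\tilde\vartheta$ with $|\tilde\vartheta-\vartheta|_1\le p^{3/2}n^{-1/2}$.

The proof is in §S3. Taking $\tilde\vartheta=\vartheta$ gives the upper bound in Theorem 1.

Knowledge of $\vartheta$ is not needed. Fit least squares in each treatment group to the complete cases among the other $n-n'$ units. The Gram matrices, divided by the group sizes, are within $O_P(pn^{-1/2})$ of the identity in Frobenius norm. The estimate therefore satisfies $|\tilde\vartheta-\vartheta|_1=O_P(pn^{-1/2})$, and its error distribution depends on neither $h$ nor the slopes. With probability tending to one, Theorem 3 applies conditionally on this estimate.

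**Remark 1.** Without the constraint on $\mathcal N$, the polynomial in (8) interpolates $g_r$. Then (9) is unbiased with finite variance, and $P_{ar}^*$ supplies a representer in the sense of Li et al. (2023). For each fixed $p$, the effect is thus root-$n$ estimable. Theorem 1 shows how large $n$ must be before this rate becomes relevant.

## 5 Other outcome and missingness models

### 5.1 Single-index outcomes and dependent confounders

Throughout §5, let $R\in\{0_p,1_p\}$ and $\pi_*=\mathrm{pr}(A=0,R=0_p)$. We first show that doubly exponential growth does not rely on normal errors, a linear control regression or uniform confounders.

Replace $2^{-p}$ in Assumption 2 by any known probability mass function $w(x)$, and define the norms and $\mathcal H_\delta$ with respect to $w$. Replace Assumptions 1 and 3 by the following.

**Assumption 4.** The potential outcomes are independent of $(A,R)$ given $X$, and their conditional distributions are known. Given $X=x$, $Y(0)$ has density $f\{y\mid\theta(x)\}$ with respect to a measure $\nu$, where $\theta$ is any function into $[0,1]$. Each $f(y\mid\cdot)$ is infinitely differentiable, and for some positive integer $L$,
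$$
\sup_{0\le t\le1}\int|\partial_t^jf(y\mid t)|\,d\nu(y)\le L^jj!\qquad(j\ge1).
$$

By Cauchy's estimate, such an $L$ exists if $f(y\mid\cdot)$ extends holomorphically to a neighbourhood of $[0,1]$ on which $\int|f|\,d\nu$ is bounded. This covers normal, logistic and Student location families, and regular one-parameter exponential families, over compact parameter intervals.

Order the values of $X$ by $\theta(x)$, and cut them into $N$ consecutive strata of $w$-probability $1/N$, splitting atoms if necessary. Choose a stratum at random, draw $X$ and $X'$ independently from it, and put $\Gamma_N=E|\tau(X)-\tau(X')|$.

**Theorem 4.** In this model, let $\tau_{\max}=\max_x|\tau(x)|$ and $k=\lceil\log_2n\rceil+1$. For all $n,N\ge1$,
$$
M_n(\delta)\ge\frac{\pi_*\delta}4\left(\Gamma_N-\frac{2\tau_{\max}Lk}N\right).
$$

Effect variation within strata therefore contributes to the risk as soon as the number of strata is a large multiple of $\tau_{\max}L\log n$.

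*Proof.* Divide $[0,1]$ into $L$ equal intervals. Let $\mathcal V$ be the space of functions that are polynomials of degree less than $k$ on each interval, and let $\ell=\min_{v\in\mathcal V}\|\tau(\cdot)-v(\theta)\|_1$. By duality, there is a function $h$ with $\|h\|_\infty\le\delta$, orthogonal to every $v(\theta)$, such that $\langle h,\tau(\cdot)\rangle=\delta\ell$. Both $h$ and $-h$ belong to $\mathcal H_\delta$. Use them for the incomplete controls, and set $h_{1,0_p}=0$.

Expand $f(y\mid t)$ to degree $k-1$ about the midpoint of each interval. The remainder has $L^1(\nu)$ norm at most $2^{-k}$, and the polynomial part is orthogonal to $h$. Hence $\mathrm{TV}(Q_h^n,Q_{-h}^n)\le n2^{-k}\le1/2$, and (1) gives $M_n(\delta)\ge\pi_*\delta\ell/2$.

Truncate a minimizing $v$ to $[-\tau_{\max},\tau_{\max}]$, which does not increase its error. The result has at most $k-1$ nonconstant monotone pieces on each interval and at most $L-1$ jumps. Its total variation is therefore at most $2\tau_{\max}Lk$, and so is the sum of its oscillations over the strata. The triangle inequality gives $\Gamma_N\le2\ell+2\tau_{\max}Lk/N$. ∎

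**Corollary 2.** In this model, fix $0<\kappa'<\kappa$, and suppose that $\max_xw(x)\le2^{-\kappa p}$ and $\log L=o(p)$. Let $\tau(x)=\tau_0(x)+\gamma^\top x$, where $\max_x|\tau_0(x)|\le p$, $\gamma\sim N(0,I_p/p)$, and $w,\theta,f,\tau_0$ do not depend on $\gamma$. There is a constant $c'>0$, depending only on $\kappa-\kappa'$, with the following property. For each $\varepsilon\in(0,1)$ and all large $p$, with probability at least $1-\varepsilon$,
$$
M_n(\delta)\ge c'\varepsilon\pi_*\delta\qquad\text{for all }n\le\exp(2^{\kappa'p}).
$$

The proof is in §S4. The index $\theta$ is arbitrary, so no choice of control regression made without reference to $\gamma$ avoids the bound.

### 5.2 Logistic missingness

One might hope to restore a moderate sample size by modelling the missingness. Return to Assumptions 1 and 3 and to uniform confounders among the complete cases. In Assumption 2, take $h_{1,0_p}=0$, and replace $\mathcal H_\delta$ for the controls by the family
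$$
1+h_{0,0_p}(x)=\frac{\exp(\eta^\top x)}{\prod_j\cosh\eta_j},\qquad|\eta|\le\delta\le1 .\tag{10}
$$
The missingness among controls then follows a logistic regression with slope $\eta$, and this $p$-vector is the only unknown. The response probabilities are positive, although not bounded below uniformly in $p$. Let $M_n^{\rm logit}(\delta)$ be the minimax risk over (10).

**Theorem 5.** In this model, fix an integer $K\ge1$. With probability tending to one as $p\to\infty$,
$$
M_n^{\rm logit}(\delta)\ge\frac{\pi_*s_0\delta}{4K^{1/2}}\qquad\text{for all }n\le p^K .
$$

The proof is in §S5. If $\pi_*$ is bounded away from zero, correct linear outcome models and a correct logistic missingness model thus do not permit uniformly consistent estimation from polynomially many observations. The fully parametric approach of Yang et al. also restricts the distribution of $(A,X)$, and Theorem 5 applies to such a model only if it contains the distributions in (10). We do not claim that the bounds in this section are sharp.

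## Supplementary material

The Supplementary Material, which follows the references, contains the calculation for Example 1 and the remaining proofs.

# Supplementary material

## S1 Calculation for Example 1

Write $\theta(x)=\beta_0^\top x$, and let $h$ be $h_{0,0_4}$ with the positive sign. Since $\binom{15}7=6435$, we have $\|h\|_\infty=1$. Since $\tau(x)=2x_4$, the effect is $\langle h,x_4\rangle/2=2^{15}/(32\times6435)=1024/6435$.

We have $x_4=(-1)^{15-i(x)}$. For smooth $F$, the inner product $\langle h,F(\theta)\rangle$ is therefore a multiple of the fifteenth central difference of $F$ with step $1/4$:
$$
\langle h,F(\theta)\rangle=\frac{4^{-15}}{102960}\,E\{F^{(15)}(U)\},
$$
where $U$ is a sum of 15 independent uniform variables on $[-1/8,1/8]$. In particular $\langle h,\theta^j\rangle=0$ for $0\le j<15$.

The variance of $U$ is $v=5/64$. The even moments of a centred uniform variable are at most those of a normal variable with the same variance, and the odd moments vanish. The same then holds for $U$, so $(EU^l)^2\le l!\,v^l$. Consequently,
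$$
\sum_j\frac{\langle h,\theta^j\rangle^2}{j!}\le\frac{4^{-30}}{102960^2}\sum_{l\ge0}\frac{(15+l)!}{l!}v^l=\frac{15!\,(1-v)^{-16}}{4^{30}\,102960^2}<4\times10^{-16}.
$$
Also $\exp(\|\theta\|_2^2/2)=e^{85/128}<2$. For $n\le10^{13}$, Lemma 1 bounds the total variation distance by $(e^{0.002}-1)^{1/2}<0.045$. The two error probabilities of any rule thus sum to more than $0.955$. ∎

## S2 Proof of Lemma 3

Let $U=(x-y)/2$ for independent uniform points $x,y$ of the cube. Its coordinates are independent, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Put $\Lambda(s)=q/(1+u^2q^2s^2)$. This function has integral $\pi/u$ and concentrates at zero as $d\to\infty$. We have
$$
B_l=E_U\{1(U\ne0)(1-2|U|^2/d)^l\Lambda(2b^\top U)\}.
$$
Given $U\ne0$, the variable $2b^\top U$ is $N(0,4|U|^2/d)$, with density at most $d^{1/2}$.

Let $U'$ be an independent copy of $U$. Call $(U,U')$ typical if $|U|^2/d$ and $|U'|^2/d$ are within $d^{-1/4}$ of $1/2$, and $|U^\top U'|/d\le d^{-1/4}$. By Hoeffding's inequality, the pair is atypical with probability at most $6\exp(-d^{1/2}/2)$. It follows that
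$$
EB_2\to0,\qquad EB_0\to(\pi/u)(4\pi)^{-1/2}=\pi^{1/2}/(2u).
$$

Next, $EB_0^2=E\{1(U\neq0,U'\ne0)\Lambda(2b^\top U)\Lambda(2b^\top U')\}$. We split this expectation into three parts.

- For typical pairs, the covariance matrix of $(2b^\top U,2b^\top U')$ tends uniformly to $2I_2$. They contribute at most $(\pi/u)^2/(4\pi)+o(1)$.
- For atypical nonzero pairs with $U'\ne\pm U$, the Gram determinant of $U,U'$ is a positive integer. The joint density is then at most $d$, so they contribute at most $6(\pi/u)^2d\exp(-d^{1/2}/2)=o(1)$.
- The event $U'=\pm U$ has probability at most $2(3/8)^d$. Since $\Lambda\le q$, it contributes at most $2(3/4)^d(\pi/u)d^{1/2}=o(1)$.

Hence $\mathrm{var}(B_0)\to0$. Chebyshev's and Markov's inequalities complete the proof. ∎

## S3 Proof of Theorem 3

We first bound the coefficients of a polynomial by its values.

**Lemma S1.** In the setting of §3.3, with probability tending to one, every polynomial $P(s)=\sum_jc_js^j$ of degree less than $q$ satisfies $\sum_j|c_j|\le d^{6q}\|P(t)\|_2$.

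*Proof.* For $x\ne y$, the density of $t(x)-t(y)$ is at most $d^{1/2}$. By a union bound, all these differences exceed $q^{-3}$ in absolute value with probability tending to one.

The expected number of ordered pairs, including equal ones, with $|t(x)-t(y)|\le2d^{-4}$ is at most $q+4q^2d^{-7/2}=o(q^2/d^2)$. With probability tending to one there are fewer than $(q/d)^2$ such pairs. In that case every interval of length $2d^{-4}$ contains at most $q/d$ values of $t$. On both events, for every $x$,
$$
\prod_{y\ne x}|t(x)-t(y)|\ge q^{-3q/d}d^{-4q}=8^{-q}d^{-4q}.
$$
Also $\|t\|_\infty\le d^{1/2}|b|\le d-1$ with probability tending to one. For large $d$, Lagrange's interpolation formula now gives
$$
\sum_j|c_j|\le\sum_x|P\{t(x)\}|\prod_{y\ne x}\frac{1+|t(y)|}{|t(x)-t(y)|}\le q\,8^qd^{5q}\|P(t)\|_2\le d^{6q}\|P(t)\|_2 .\qquad∎
$$

Let $e_{ar}$ be the minimum in (8) at the true $\vartheta$.

**Step 1: the approximation error.** We show that
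$$
\max_{a,\,r\ne1_p}E\{e_{ar}-s_a(d_r/p)^{1/2}(1-\lambda_r)_+^{1/2}\}_+\to0 .\tag{S1}
$$
Write $d=d_r$ and $q=2^d$. Taking $P=0$ gives $e_{ar}\le|\Delta_{\bar r}|$, and $E|\Delta_{\bar r}|^2\le Cd/p$. This settles the patterns with $d<p^{1/2}$. By the Cauchy–Schwarz inequality, it also lets us ignore events of vanishing probability.

For $d\ge p^{1/2}$, let
$$
k=\min[q,\max\{2,\lfloor(\lambda_r-d^{-1/2})q\rfloor\}].
$$
Let $P$ be the least squares polynomial of degree less than $k$ for $g_r$ on $\theta_{ar}$. It is unique, and it is odd because both functions are odd in $x$. By (6), its error is $s_a(d/p)^{1/2}e_k$. We check that it is feasible in (8) with probability tending to one, uniformly in $(a,r)$.

If $k=2$, its slope is at most $\sigma_a|\Delta_{\bar r}|/|\beta_{a,\bar r}|\le C$ in absolute value, with probability tending to one. Then $\mathcal N(P)\le Cp^2\le n^{1/2}p^{-2}$ for large $p$, because $n\ge p^9$.

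If $k>2$, then $k/q\le\lambda_r-d^{-1/2}$. The function $\theta_{ar}$ equals $t$ multiplied by $v_a(d/p)^{1/2}/\sigma_a$, and $p\le d^2$. On $\mathcal E$ we have $\|P(\theta_{ar})\|_2\le|\Delta|\le C$. Lemma S1 therefore gives $p^2\mathcal N(P)\le(k!)^{1/2}\exp(Cq\log d)$. By (7), for large $p$,
$$
\log\{p^2\mathcal N(P)\}\le\tfrac12\log n-\tfrac12d^{-1/2}\log q!+Cq\log d\le\tfrac12\log n .
$$

In both cases $|k/q-\min(\lambda_r,1)|\le d^{-1/2}+2/q$. Now (2) proves (S1).

**Step 2: the moments of one summand.** Work on $\mathcal E$ with $p$ large, and put $\varepsilon_n=p^{3/2}n^{-1/2}$. A tilde marks a quantity computed from $\tilde\vartheta$. Given $(A,R,X)=(a,r,x)$, the variable $\tilde W$ is $N(\mu,\varsigma^2)$, where
$$
\mu=\tilde\theta_{ar}(x)+\{\alpha_a-\tilde\alpha_a+(\beta_a-\tilde\beta_a)^\top x\}/\tilde\sigma_a,\qquad\varsigma=\sigma_a/\tilde\sigma_a .
$$
Thus
$$
|\mu-\tilde\theta_{ar}(x)|+|\varsigma^2-1|\le C\varepsilon_n,\qquad\|\tilde\theta_{ar}-\theta_{ar}\|_\infty\le Cp^{1/2}\varepsilon_n,
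$$
and $\mu$, $\theta_{ar}$ and $\tilde\theta_{ar}$ all lie in $[-p,p]$. On that interval $|P'|\le\mathcal N(P)/p$. Every feasible $P$ has $\varepsilon_n\mathcal N(P)\le p^{-1/2}$.

Let $Z,Z'$ be independent standard normal variables. For $j\ge1$ and $p\ge10$, Minkowski's inequality and $j^j\le e^jj!$ give
$$
\{E(p+2|Z|+|Z'|)^{2j}\}^{1/2}\le\{p+3(2j)^{1/2}\}^j\le(10p)^j(j!)^{1/2}\le p^{2j}(j!)^{1/2}.\tag{S2}
$$
The representation $H_j(w)=E(w+\mathrm iZ')^j$ and (S2) show that $\{EP^*(\tilde W)^2\}^{1/2}\le\mathcal N(P)$. The same representation gives
$$
EH_j(\tilde W)=\sum_{0\le l\le j/2}\binom j{2l}E(Z^{2l})(\varsigma^2-1)^l\mu^{j-2l}.
$$
The terms with $l\ge1$ total at most $|\varsigma^2-1|E(p+|Z|)^j$ in absolute value. By (S2), every feasible $P$ therefore satisfies
$$
|EP^*(\tilde W)-P\{\tilde\theta_{ar}(x)\}|\le C\varepsilon_n\mathcal N(P)\le Cp^{-1/2}.\tag{S3}
$$

**Step 3: the risk.** Each summand in (9) has standard deviation at most $Cp^{1/2}+n^{1/2}p^{-2}$. Hence $\hat\tau(\tilde\vartheta)$ has standard deviation $O(p^{-2})$. By (S3), its bias is
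$$
\sum_{a}\sum_{r\ne1_p}\pi_{ar}\langle1+h_{ar},\tilde P_{ar}(\tilde\theta_{ar})-\tilde g_r\rangle+O(p^{-1/2}).
$$
The second argument of each inner product is odd in $x$, and so has mean zero. The absolute bias is thus at most $\delta\sum\pi_{ar}\tilde e_{ar}+O(p^{-1/2})$.

The feasible set in (8) does not depend on $\vartheta$. Substituting $P_{ar}$ into the problem for $\tilde\vartheta$, and using the derivative bound from Step 2, gives $\tilde e_{ar}\le e_{ar}+O(p^{-1/2})$. On $\mathcal E$ the risk is therefore at most $\delta\sum\pi_{ar}e_{ar}+O(p^{-1/2})$, uniformly in $h$ and $\tilde\vartheta$. By (S1), this is at most $\delta\Psi_n+o_P(1)$. ∎

## S4 Proof of Corollary 2

Take $N=\lceil2^{(\kappa+\kappa')p/2}\rceil$ in Theorem 4. With probability tending to one, $\tau_{\max}\le2p$. Then $\tau_{\max}Lk/N\to0$ uniformly over $n\le\exp(2^{\kappa'p})$.

Choose $\zeta\in(0,1/2)$ whose binary entropy $\mathrm{Ent}(\zeta)$, in bits, is less than $(\kappa-\kappa')/2$. A Hamming ball of radius $\zeta p$ has at most $2^{\mathrm{Ent}(\zeta)p}$ points. Given the stratum and $X$, the mass function of $X'$ is at most $Nw$. Hence $X$ and $X'$ are within Hamming distance $\zeta p$ with probability at most $N2^{-\kappa p+\mathrm{Ent}(\zeta)p}\to0$.

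For points $x,x'$ that are farther apart, $\tau(x)-\tau(x')$ is normal as a function of $\gamma$, with variance at least $4\zeta$. It lies in $[-\varepsilon\zeta^{1/2},\varepsilon\zeta^{1/2}]$ with probability at most $\varepsilon(2\pi)^{-1/2}<0.4\varepsilon$. By Markov's inequality, outside a set of $\gamma$ of probability $0.8\varepsilon+o(1)$,
$$
\mathrm{pr}\{|\tau(X)-\tau(X')|>\varepsilon\zeta^{1/2}\mid\gamma\}\ge1/2 .
$$
For such $\gamma$ we have $\Gamma_N\ge\varepsilon\zeta^{1/2}/2$. The result follows with $c'=\zeta^{1/2}/9$. ∎

## S5 Proof of Theorem 5

Among the incomplete controls, the $X_j$ are independent with means $\tanh\eta_j$. Let $m=2K+2$, and take $J=\lfloor p/m\rfloor$ disjoint blocks of $m$ coordinates. Set $\eta_j=0$ outside the blocks. For a block $I$, put $S_I=\sum_{j\in I}\beta_{0j}X_j/\sigma_0$. With probability tending to one, $\beta_0$ is such that $|S_I|\le p^{-1/3}$ for all blocks and all values of $X$. Condition on such a $\beta_0$.

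Changing the sign of $\eta_I$ reflects the distribution of $S_I$. Hence
$$
\eta_I\mapsto(ES_I,ES_I^3,\ldots,ES_I^{2m-3})
$$
is a continuous odd map from the sphere $\{|\eta_I|=\delta J^{-1/2}\}\subset\mathbb R^m$ into $\mathbb R^{m-1}$. By the Borsuk–Ulam theorem, every such map has a zero. Choose one for each block, using only $\beta_0$. Then $|\eta|=\delta$, and $S_I$ has the same moments up to order $2m-2$ under $\eta_I$ and $-\eta_I$.

By (6) with $r=0_p$, we have $\Delta=\zeta_0\beta_0+s_0\gamma$, with $\gamma\sim N(0,I_p/p)$ independent of $\beta_0$. Replace $\eta_I$ by $-\eta_I$ where necessary, so that $\gamma_I^\top\tanh\eta_I\ge0$ for every block, with $\tanh$ applied coordinatewise. We compare the distributions $Q_+$ and $Q_-$ given by $\eta$ and $-\eta$.

Let $l=2m-1$, and let $Z$ be an independent standard normal variable. We have $\int|\varphi^{(l)}|=E|H_l(Z)|\le(l!)^{1/2}$. By Taylor's theorem, the distributions of $S_I+Z$ under $\eta_I$ and $-\eta_I$ are thus within $p^{-l/3}$ in total variation. Adding independent variables does not increase this distance, so we may change one block at a time. For $n\le p^K$, this gives
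$$
\mathrm{TV}(Q_+^n,Q_-^n)\le nJp^{-l/3}\le p^{-K/3}\to0 .
$$

Since $ES_I=0$ for every block, $\beta_0^\top\tanh\eta=0$. Therefore
$$
\tfrac12(\tau_+-\tau_-)=\pi_*\Delta^\top\tanh\eta=\pi_*s_0\sum_I|\gamma_I^\top\tanh\eta_I| .
$$
The terms are the absolute values of independent centred normal variables with standard deviations $p^{-1/2}|\tanh\eta_I|\ge(3/4)\delta(pJ)^{-1/2}$. By the law of large numbers, their sum is at least
$$
\tfrac34\,\delta\,m^{-1/2}\{(2/\pi)^{1/2}-o_P(1)\}.
$$
As $m\le4K$, this exceeds $0.29\,\delta K^{-1/2}$ with probability tending to one. Inequality (1) completes the proof. ∎
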